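# A Short Proof of Simple Nash Equilibria in Positionally Coalition-Determined Cost Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems whose components pursue their own quantitative goals can be modelled as multiplayer cost games. Brihaye, De Pril and Schewe showed that such a game has a Nash equilibrium with linear memory if it is cost-prefix-linear and positionally coalition-determined. We give a short proof in which no player stores the intended play. It gives a slightly better memory bound, and one profile that works from every initial vertex. The same authors also state existence theorems without positionality. We show that these are false as stated, and prove them under one more hypothesis: for each player whose optimal strategy needs memory, every non-increasing sequence of his values along a play is eventually constant.

## 1 Introduction

The components of a distributed system rarely want the same thing. One may care about response time and another about energy, so they are neither allies nor enemies. A natural model is a game on a graph in which each player has his own cost function, and a natural notion of stable behaviour is the Nash equilibrium. Since strategies must be implemented, one also wants them to use little memory.

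Brihaye, De Pril and Schewe [3] build such equilibria from the two-player games in which one player faces all the others. For cost-prefix-linear games with vertex set $V$ and player set $\Pi$, they state that a Nash equilibrium exists

- with memory $|V|+|\Pi|$, if the two-player games have positional optimal strategies [3, Theorem 13];
- with finite memory, if they have finite-memory optimal strategies [3, Theorem 14];
- with unrestricted memory, if they have optimal strategies [3, Theorem 10].

The first statement provides the simple equilibria announced in their title and abstract.

*Our contribution.* Theorem 1 proves the first statement at full strength. We keep the classical idea of punishing a deviator, but need less to implement it. The proof in [3] fixes an intended play, defines a punishment function relative to it, writes the play as a lasso, and encodes that lasso in an automaton. We use none of these steps. Each player follows the solution of his own two-player game, and switches to the solution of player $j$'s game when $j$ departs from it. This test involves only the last edge, and correctness follows from one comparison of two plays. Player $i$, who controls $V_i$, needs at most $|V\setminus V_i|+|\Pi|$ states, and the profile does not depend on the initial vertex.

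The other two statements cannot be proved at full strength, because a three-vertex game refutes both (Example 2). Theorem 2 recovers them when every player either has a positional optimal strategy or has no *descent*, that is, no play along which his value never rises and drops infinitely often. This covers prefix-independent costs and costs in $\mathbb N\cup\{+\infty\}$. The proofs of both theorems use only the definitions.

*Related work.* Threats of punishment come from the folk theorem for repeated games. They were applied to limit-average games by Thuijsman and Raghavan [15] and to qualitative games by Grädel and Ummels [9]. The lasso automaton of [3] remains the usual implementation; see for instance [2]. For reachability, safety and shortest-path objectives, Main [12] stores less than the whole play and obtains bounds independent of the graph. He also records the standard device, used below, of reading an edge by remembering its source. For certain qualitative objectives, randomisation removes the need for memory [1].

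Other work concerns optimal strategies with memory. De Pril's thesis [8, Theorem 4.4.14], as reported in [11], assumes for each player either prefix-independent costs, or prefix-linear costs with positional optimal strategies. Both cases fall under Theorem 2. Le Roux and Pauly [11] treat more general preferences, using automata that recognise when a strategy is optimal and a different condition on infinite chains of improvements. Restarting an optimal strategy when the value improves goes back to Mertens and Neyman [14]; see also [6]. We restart all players together, and only in order to construct one play, so no automaton has to recognise the restarts.

Finally, our counterexample is a variant of a game without equilibria due to Brihaye, Dhar, Geeraerts, Haddad and Monmege [4, Example 3]. What we add is the verification that it meets the hypotheses of [3, Theorems 10 and 14].

*Organization of the paper.* Section 2 fixes the model, Section 3 contains the theorems and their proofs, and Section 4 lists objectives to which they apply. One routine automaton is described in the Appendix.

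## 2 General Background

We work in the model of [3].

**Definition 1.** A *multiplayer cost game* $\mathcal G$ consists of

- a finite set $\Pi$ of players;
- a finite directed graph $(V,E)$ in which every vertex has a successor;
- a partition $(V_i)_{i\in\Pi}$ of $V$;
- for each player $i$, a function $\mathsf{Cost}_i$ from *plays* (infinite paths) to $\mathbb R\cup\{\pm\infty\}$, which he wants to minimise.

A *history* is a finite path. We write $hv$ for a history ending in the vertex $v$, where $h$ may be empty. A *strategy* of player $i$ selects a successor of $v$ for every history $hv$ with $v\in V_i$. A play is *consistent* with it if all moves from $V_i$ are the selected ones. A *profile*, with one strategy per player, determines from each vertex a unique play, its *outcome*.

A *strategy automaton* for player $i$ has a finite set of states, one of them initial, and reads the play vertex by vertex. On reading $v$ in state $m$, it selects a successor $\nu(m,v)$ if $v\in V_i$, and in every case enters a state $\delta(m,v)$. A strategy has *memory at most $n$* if an automaton with at most $n$ states computes it. It is *positional* if one state suffices.

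**Definition 2.** A profile is a *Nash equilibrium* from $v_0$ if no player can lower his cost of the outcome from $v_0$ by changing only his own strategy.

**Example 1** (after [4]). Take $V_1=\{A,C\}$, $V_2=\{B\}$ and the edges
$$A\to B,\qquad B\to A,\qquad A\to C,\qquad B\to C,\qquad C\to C.$$
Both players pay $-n$ if the play first reaches $C$ after $n$ moves, and $+\infty$ if it never does.

There is no Nash equilibrium from $A$. If the outcome avoids $C$, player 1 gains by moving there at once. If the outcome enters $C$ at move $n$, the player who makes that move can stay in $\{A,B\}$ instead, and go to $C$ at his next turn. Then $C$ is reached at move $n+1$ or $n+2$, so he gains.

Some hypotheses are therefore needed for the two questions considered in [3].

**Problem 1.** Which cost games have a Nash equilibrium?

**Problem 2.** When can it be implemented with finite, or even linear, memory?

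## 3 Results

We first recall the two hypotheses of [3] and condense them into one inequality. We then treat positional optimal strategies (Theorem 1) and general ones (Theorem 2).

**Definition 3.** A game is *cost-prefix-linear* if each player $i$ and history $hv$ admit reals $a$ and $b\ge0$ such that $\mathsf{Cost}_i(h\rho)=a+b\cdot\mathsf{Cost}_i(\rho)$ for all plays $\rho$ from $v$. Here $0\cdot(\pm\infty)=0$.

**Definition 4.** A game is *coalition-determined* if for each player $i$ there are a function $\mathsf{Gain}_i\le\mathsf{Cost}_i$, a strategy $\sigma_i$ of player $i$, and a strategy $\sigma_{-i}$ of the coalition controlling $V\setminus V_i$, such that for every vertex $v$
$$\sup_\rho \mathsf{Cost}_i(\rho)=\inf_{\rho'}\mathsf{Gain}_i(\rho')=:\mathsf{Val}_i(v).$$
Here $\rho$ and $\rho'$ range over the plays from $v$ consistent with $\sigma_i$ and with $\sigma_{-i}$, respectively. These strategies are called *optimal*. The game is *positionally* (resp. *finite-memory*) coalition-determined if they can all be chosen positional (resp. with finite memory).

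In a game with both properties, fix optimal strategies and define the *value* of a history by $\mathsf{Val}_i(hv)=a+b\cdot\mathsf{Val}_i(v)$, with $a,b$ from Definition 3. Since $\mathsf{Gain}_i\le\mathsf{Cost}_i$ and $b\ge0$, we have
$$\mathsf{Cost}_i(h\rho)\ \le\ \mathsf{Val}_i(hv)\ \le\ \mathsf{Cost}_i(h\rho')\tag{1}$$
whenever $\rho$ and $\rho'$ start at $v$, $\rho$ is consistent with $\sigma_i$, and $\rho'$ is consistent with $\sigma_{-i}$. Taking the play consistent with both shows that $\mathsf{Val}_i(hv)$ is the cost of a play and does not depend on the choice of $a,b$.

**Example 2.** The game of Example 1 is cost-prefix-linear. For a history with $k$ moves that avoids $C$, take $a=-k$ and $b=1$. For a history containing $C$, the cost is already decided, so take $b=0$.

It is also finite-memory coalition-determined, with $\mathsf{Gain}_i=\mathsf{Cost}_i$. Let $x$ be player $i$'s vertex in $\{A,B\}$ and let $y$ be the other one. Let $\sigma_{-i}$ always move to $C$. Let $\sigma_i$ move from $x$ to $y$ if this is the first move of the play, and to $C$ otherwise. This needs two states. The possible costs are:

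| Start | Under $\sigma_i$ | Under $\sigma_{-i}$ | Value |
|---|---|---|---|
| $x$ | $-3,\ -2$ | $-2,\ -1$ | $-2$ |
| $y$ | $-2,\ -1$ | $-1$ | $-1$ |
| $C$ | $0$ | $0$ | $0$ |

Since the game has no equilibrium from $A$, **Theorems 10 and 14 of [3] are false as stated**. The argument there assumes that the outcome of $(\sigma_i)_{i\in\Pi}$, once it reaches $v$, continues as the outcome from $v$. This holds for positional strategies. Here, however, the outcome from $A$ is $ABC^\omega$, while the outcome from $B$ is $BAC^\omega$.

In the positional case, no further hypothesis is needed.

**Theorem 1.** *Every cost-prefix-linear, positionally coalition-determined game has a profile that is a Nash equilibrium from every vertex, and in which each player $i$ has memory at most $|V\setminus V_i|+|\Pi|$.*

*Proof.* Let $p_j:V\to V$ agree with $\sigma_j$ on $V_j$ and with $\sigma_{-j}$ elsewhere. A move from $u\in V_j$ to a vertex other than $p_j(u)$ is a *fault* of $j$. Player $i$ uses the following rule.

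> Play $p_i$ until another player commits a fault. If $j$ is the first to do so, play $p_j$ from then on.

Fix any initial vertex. The outcome contains no fault. Suppose that player $j$ alone changes his strategy and obtains a different outcome. Write the old and new outcomes as $h\rho$ and $h\rho'$, where $\rho$ and $\rho'$ have the same first vertex and different second vertices. The play $\rho$ has no fault, so it is consistent with $\sigma_j$. The play $\rho'$ begins with a fault of $j$, after which all other players use $p_j$, so it is consistent with $\sigma_{-j}$. By (1), $\mathsf{Cost}_j(h\rho)\le\mathsf{Cost}_j(h\rho')$. The profile is thus an equilibrium.

To implement the rule, give player $i$ the states $\Pi\sqcup(V\setminus V_i)$, with initial state $i$. On reading $v$ in state $m$, he computes
$$k=\begin{cases}m&\text{if } m\in\Pi,\\ j&\text{if } m\in V_j \text{ and } v\ne p_j(m),\\ i&\text{otherwise,}\end{cases}$$
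and plays $p_k(v)$ if $v\in V_i$. His next state is $v$ if $k=i$ and $v\notin V_i$, and $k$ otherwise. He therefore checks every move of the other players, with $k=i$, until some $j\ne i$ commits a fault. After that he stays in state $j$. This is the rule above. ∎

**Remark 1.** Linearity serves only to ensure that a common prefix preserves the inequality $\le$ between the costs of two plays from the same vertex. The proof works under this weaker condition, which appears in [5].

When optimal strategies need memory, we must exclude the behaviour seen in Example 2. There, the values of player 1 along $(AB)^\omega$ are $-2,-2,-4,-4,\dots$

**Definition 5.** A *descent* for player $i$ is a play $\rho_0\rho_1\dots$ for which the sequence $\mathsf{Val}_i(\rho_0\dots\rho_n)$ is non-increasing and not eventually constant.

A player has no descent if his cost is *prefix-independent*, meaning that $\mathsf{Cost}_i(h\rho)=\mathsf{Cost}_i(\rho)$ always holds. Indeed, $\mathsf{Val}_i(hv)=\mathsf{Val}_i(v)$ then takes finitely many values. He also has none if his costs lie in a well-ordered set such as $\mathbb N\cup\{+\infty\}$, because every value is a cost.

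**Theorem 2.** *Let a game be cost-prefix-linear and coalition-determined. Suppose that, for each player $i$, either $\sigma_i$ is positional or $i$ has no descent. Then there is a Nash equilibrium from any given vertex $v_0$. If all $\sigma_i$ and $\sigma_{-i}$ have finite memory, it can be chosen with finite memory.*

*Proof.* Let $N$ be the set of players whose $\sigma_i$ is not positional. We build a play $\rho$ by letting every player $i$ start $\sigma_i$ at $v_0$. Whenever a move changes the value of the current history for some player in $N$, all players *restart*: they use their strategies as if the play began at the vertex just reached. Values always refer to the whole history, and we count the beginning of the play as a restart. We claim that
$$\mathsf{Cost}_i(\rho)\le\mathsf{Val}_i(g)\quad\text{for all } i\in\Pi \text{ and all non-empty prefixes } g \text{ of }\rho.\tag{2}$$

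If $i\notin N$, every suffix of $\rho$ is consistent with $\sigma_i$, so (2) follows from (1).

Let $i\in N$, and let $g$ and $gw$ be consecutive non-empty prefixes of $\rho$. Let $hv$ be the longest prefix of $g$ at which a restart occurred, and write $g=hh'$. Consider the play $\eta$ from $w$ in which the coalition starts $\sigma_{-i}$ at $w$, while player $i$ continues the copy of $\sigma_i$ started at $v$. Then $\eta$ is consistent with $\sigma_{-i}$, and $h'\eta$ is consistent with $\sigma_i$. Applying (1) twice gives
$$\mathsf{Val}_i(gw)\le\mathsf{Cost}_i(hh'\eta)\le\mathsf{Val}_i(hv)=\mathsf{Val}_i(g).$$
So the values of each player in $N$ are non-increasing along $\rho$, hence eventually constant. There is therefore a last restart, say at $h^*v^*$, and $\rho=h^*\pi$, where $\pi$ is the outcome of $(\sigma_j)_{j\in\Pi}$ from $v^*$. By (1), $\mathsf{Cost}_i(\rho)\le\mathsf{Val}_i(h^*v^*)$. This is the final, and thus the least, value of $i$ along $\rho$, which proves (2).

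Now let all players follow $\rho$. If the play first leaves $\rho$ after a prefix $gu$ with $u\in V_j$, the players other than $j$ use $\sigma_{-j}$ as if the play began at $u$. All remaining choices are arbitrary. A deviation of $j$ that changes the outcome produces a play $g\eta$, where $\eta$ starts at such a vertex $u$ and is consistent with $\sigma_{-j}$. By (2) and (1),
$$\mathsf{Cost}_j(\rho)\le\mathsf{Val}_j(gu)\le\mathsf{Cost}_j(g\eta),$$
so the profile is an equilibrium.

Finally, suppose that all $\sigma_i$ and $\sigma_{-i}$ have finite memory. Along $\pi$, the tuple formed by the current vertex and the memory states must repeat, so $\rho$ has finitely many distinct suffixes. A player need only store the current suffix before a deviation, and the deviator $j$ with the state of $\sigma_{-j}$ afterwards. The Appendix spells out this automaton. ∎

## 4 Applications

We return to the objectives of [3, Section 4], whose cost-prefix-linearity is checked there. The determinacy results quoted here are used only for these applications.

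### 4.1 Qualitative Objectives

Give each player cost $0$ if he wins and $1$ if he loses. Two-player games with Borel objectives are determined [13], so Theorem 2 yields an equilibrium when all objectives are Borel and prefix-independent, as known from [9]. Parity games are positionally determined, so Theorem 1 gives linear memory for parity objectives.

### 4.2 Classical Quantitative Objectives

Both sides have positional optimal strategies in discounted-price games, in average-price games, and in price-per-reward-average games whose cycles have positive reward [16]. The same holds for reachability-price games with non-negative prices [10]. Theorem 1 applies to any mixture of these objectives.

The sign restriction cannot simply be dropped. Example 1 is a reachability-price game with all prices equal to $-1$, so [3, Theorem 17] also fails if negative reachability prices are allowed.

### 4.3 Combining Qualitative and Quantitative Objectives

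Mean-payoff parity costs are prefix-independent, and their two-player games have optimal strategies, possibly with infinite memory [7]. Theorem 2 therefore gives a Nash equilibrium. Its hypothesis is checked separately for each player, so these objectives may be mixed with those admitted in Sections 4.1 and 4.2.

## References

1. M. Alluwaym, J. C. A. Main, S. Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.
2. T. Brihaye, V. Bruyère, A. Goeminne, N. Thomasset. On relevant equilibria in reachability games. arXiv:1907.05481, 2019.
3. T. Brihaye, J. De Pril, S. Schewe. Multiplayer cost games with simple Nash equilibria. arXiv:1210.3548, 2012.
4. T. Brihaye, A. K. Dhar, G. Geeraerts, A. Haddad, B. Monmege. Efficient energy distribution in a smart grid using multi-player games. *EPTCS* 220:1–12, 2016.
5. V. Bruyère. Computer aided synthesis: a game-theoretic approach. arXiv:1706.00652, 2017.
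6. V. Bruyère, C. Grandmont, J.-F. Raskin. Games with ω-automatic preference relations. In *MFCS*, 2025.
7. K. Chatterjee, T. A. Henzinger, M. Jurdziński. Mean-payoff parity games. In *LICS*, pages 178–187, 2005.
8. J. De Pril. *Equilibria in Multiplayer Cost Games*. PhD thesis, Université de Mons, 2013.
9. E. Grädel, M. Ummels. Solution concepts and algorithms for infinite multiplayer games. In *New Perspectives on Games and Interaction*, pages 151–178, 2008.
10. L. Khachiyan et al. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems* 43:204–233, 2008.
11. S. Le Roux, A. Pauly. Extending finite memory determinacy to multiplayer games. arXiv:1602.08912, 2016.
12. J. C. A. Main. Arena-independent memory bounds for Nash equilibria in reachability games. In *STACS*, 2024. Extended version: arXiv:2310.02142.
13. D. A. Martin. Borel determinacy. *Annals of Mathematics* 102:363–371, 1975.
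14. J.-F. Mertens. Repeated games. In *Proceedings of the International Congress of Mathematicians* (Berkeley, 1986), 1987.
15. F. Thuijsman, T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory* 26:403–408, 1997.
16. A. Trivedi. *Competitive Optimisation on Timed Automata*. PhD thesis, University of Warwick, 2009.

## Technical Appendix

### A The automaton for Theorem 2

Let $\mathcal B_j$ be a finite automaton computing $\sigma_{-j}$. The automaton of player $i$ has an initial state, one state for each distinct suffix of $\rho$, and a disjoint copy of $\mathcal B_j$ for each $j\ne i$.

On reading $\rho_0$ in the initial state, it enters the state $\rho$, and selects $\rho_1$ if $\rho_0\in V_i$. On reading $w$ in the state $\rho_n\rho_{n+1}\dots$, it acts as follows.

- If $w=\rho_{n+1}$, it enters the state $\rho_{n+1}\rho_{n+2}\dots$, and selects $\rho_{n+2}$ if $w\in V_i$.
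- If $w\ne\rho_{n+1}$ and $\rho_n\in V_j$ with $j\ne i$, it enters the state that $\mathcal B_j$ reaches from its initial state on input $\rho_nw$, and selects $\sigma_{-j}(\rho_nw)$ if $w\in V_i$. From then on it runs $\mathcal B_j$, using its choices on $V_i$.

The remaining transitions are arbitrary, since they occur in no play from $v_0$ in which player $i$ follows the automaton.
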